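\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbf{E}}
\newcommand{\Pb}{\mathbf{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bt}{\boldsymbol{t}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\dif}{\,\mathrm{d}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\fat}{fat}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
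\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{\textbf{Dimension-free minimax rates for fitting an immersed
submanifold via Sussmann's orbit theorem}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines the statistical rate for fitting an immersed submanifold
of $\R^d$ to $n$ random samples by a composition of $m$ flows. Hanson and
Raginsky bounded the Rademacher complexity of this model through covering numbers
of the vector fields on the ambient space. We prove a bound that contains theirs
and in which the vector fields can be accounted for without any dependence on
$d$. For arbitrary bounded vector fields with $s$ bounded derivatives and finitely
parametrized encoders, the rate is $n^{-1/2}$, $\sqrt{(\log n)/n}$, or
$n^{-s/(m-1)}$, according to whether $m-1$ is less than, equal to, or greater than
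$2s$. In all three regimes and in every dimension $d>m$, we give matching lower
bounds on the Rademacher complexity and on the minimax excess risk. With
nearest-point encoding, the same rates hold up to logarithmic factors and there is
no encoder term.
\end{abstract}

\section{Introduction}

We consider the problem of approximating a probability distribution on $\R^d$ by a
low-dimensional submanifold, given $n$ samples. Hanson and Raginsky \cite{HR22}
proposed a global parametrization for this purpose. An encoder assigns $m$ times to
each point, and a decoder follows $m$ vector fields for these times, one after
another, from a common initial point. By Sussmann's orbit theorem \cite{Sus73}, all
reconstructions lie in one immersed submanifold. The main theorem of \cite{HR22}
bounds the Rademacher complexity of the model by an entropy integral with three
terms, for the encoders, the vector fields, and the initial point.

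The last two terms measure objects on the ambient space. They grow with $d$ in
parametric examples, and for the family of all vector fields allowed by the
assumptions of \cite{HR22} the integral diverges as soon as $d\ge2$. Later bounds
for neural ODEs concern other architectures and rely on parameter counts
\cite{Mar23}, series expansions \cite{HR24}, or again the ambient entropy of the
fields \cite{MRWZ23}. One can do better by treating the decoder as a generic $C^s$
map of $m$ variables. Entropy estimates \cite{KT59,Sch20} and vector contraction
\cite{Mau16} then give the rate $n^{-s/m}$ for $m>2s$, but the constants grow with
$d$ unless the range of the maps is restricted \cite{PM22}. Bounds free of $d$ are
known for the squared error, for linear decoders \cite{MP10} and for
$m$-dimensional manifolds of controlled volume and reach. In the latter case
Fefferman, Mitter, and Narayanan \cite{FMN16} obtain the rate $n^{-2/(m+4)}$ up to
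logarithms.

In this work, we strengthen the theorem of \cite{HR22} and find the exact rate in
$n$. For bounded Lipschitz vector fields, which is the setting of \cite{HR22}, the
rate is
\[
 n^{-1/2}\quad(m\le2),\qquad \sqrt{(\log n)/n}\quad(m=3),\qquad
 n^{-1/(m-1)}\quad(m\ge4),
\]
uniformly in $d$. Two facts are responsible. First, for the Euclidean loss, a family
of maps whose coordinates lie in a common $k$-dimensional function space behaves in
chaining arguments as if it had $k$ parameters, although it has $kd$. Second, a
composition of flows has one extra derivative in the last time variable, and this
removes that variable from the exponent.

Several of our tools have precedents. Woodruff and Yasuda \cite{WY24} used Gaussian
embeddings and coordinatewise control of loss differences to obtain dimension-free
coresets, up to logarithmic factors, for linear regression problems.
Lemmas~\ref{lm:subspace} and~\ref{lm:frobenius} below apply the same idea to
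Rademacher processes. Dimension-free bounds for the spatial distribution function
\cite{GYK26} are related to the case of constant decoders. Our measure of decoder
complexity is a variant of Temlyakov's nonlinear Kolmogorov width \cite{Tem98}, and
we estimate it by a sparse-grid construction in the manner of Smolyak
\cite{Smo63}. The factor $\sqrt{\log n}$ is the one in the matching theorem of
Ajtai, Koml\'os, and Tusn\'ady \cite{AKT84}. Our treatment of it adapts the
smoothing and moment arguments of \cite{AST19,BL21}.

Section~\ref{sec:model} recalls the model and the known bound.
Section~\ref{sec:main} states the results and gives examples. The upper bounds are
proved in Section~\ref{sec:upper} and the lower bounds in Section~\ref{sec:lower}.
Section~\ref{sec:conclusions} lists what remains open.

\section{Model description and problem statement}\label{sec:model}

\subsection{The encoder-decoder architecture}

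Fix a compact set $K\subset\R^d$, an integer $m\ge1$, and a nondegenerate interval
$[T_0,T_1]\ni0$. Write $Q:=[T_0,T_1]^m$ and $\bar T:=\max\{|T_0|,T_1\}$. Let $\cA$
be a family of continuous maps $\R^d\to[T_0,T_1]$, and let $\cF$ be a family of
complete smooth vector fields on $\R^d$, with flows $e^{tf}$. An \emph{encoder} is a
tuple $\ba\in\cA^m$, viewed as a map into $Q$. A \emph{decoder} is a map
\[
 g(\bt)=e^{t_mf_m}\circ\dots\circ e^{t_1f_1}\xi,\qquad
 f_1,\dots,f_m\in\cF,\quad\xi\in K.
\]
Its image lies in the orbit of $\{f_1,\dots,f_m\}$ through $\xi$. We denote the class
of decoders by $\cD$ and the class of \emph{reconstruction maps} $G=g\circ\ba$ by
$\cG$.

\subsection{The learning problem and the known bounds}

The data $S=(X_1,\dots,X_n)$ are i.i.d.\ with an unknown law $\mu$ supported in $K$.
Let $L_\mu(G):=\Ex_\mu|X-G(X)|$ and $L^*_\mu(\cG):=\inf_{G\in\cG}L_\mu(G)$, where
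$|\cdot|$ is the Euclidean norm. With independent uniform signs $\eps_i$, set
\[
 \cR_n(\cG):=\Ex_\eps\sup_{G\in\cG}\frac1n\sum_{i=1}^n\eps_i|X_i-G(X_i)|.
\]
If the loss is at most $D$, then an empirical risk minimizer $\widehat G$ satisfies
\begin{equation}\label{eq:basic}
 L_\mu(\widehat G)-L^*_\mu(\cG)\le4\,\Ex\cR_n(\cG)+D\sqrt{2\log(1/\delta)/n}
\end{equation}
with probability at least $1-\delta$; see \cite[Theorem~2]{HR22}.

We write $a\lesssim b$ when $a$ is at most an absolute constant times $b$, and $\cN$
for covering numbers. Suppose that $K$ and all decoder images lie in a compact set
$\tilde K$ of diameter $D$, that $\cA$ is equicontinuous, and that $\cF$ is uniformly
bounded and equi-Lipschitz. Then \cite[Theorem~3]{HR22} states that
\begin{multline}\label{eq:old}
 \cR_n(\cG)\lesssim\frac1{\sqrt n}\int_0^D\Big(
 m\log\cN\big(\cA,\|\cdot\|_{C^0(K)},\rho_1(\gamma_1\delta)\big)\\
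 +m\log\cN\big(\cF,\|\cdot\|_{C^0(\tilde K)},\rho_2(\gamma_2\delta)\big)
 +\log\cN\big(K,|\cdot|,\rho_3(\gamma_3\delta)\big)\Big)^{1/2}\dif\delta
\end{multline}
for all positive $\gamma_1,\gamma_2,\gamma_3$ with sum $1$. The radii are chosen so
that changing the times by $\rho_1(\delta)$, the fields by $\rho_2(\delta)$, or the
initial point by $\rho_3(\delta)$ moves a decoder output by at most
$\delta$.\footnote{The formula for $\rho_1$ in \cite{HR22} contains a factor $\bar B$,
which must be dropped when $\bar B<1$ for this property to hold, as constant vector
fields show. We read \eqref{eq:old} with this correction. None of our proofs uses
\eqref{eq:old}.}

\section{Main results and examples}\label{sec:main}

We work with the following assumptions.

\begin{assumption}\label{as:range}
There is a compact set $\tilde K\supseteq K$ of diameter $D>0$ that contains $g(Q)$
for all $g\in\cD$.
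\end{assumption}

\begin{assumption}\label{as:smooth}
For some integer $s\ge1$, all $f\in\cF$ and $x\in\R^d$ satisfy $|f(x)|\le L_0$ and
$\|\nabla^jf(x)\|\le L$ for $1\le j\le s$. Here $\|\cdot\|$ is the operator norm of a
multilinear map.
\end{assumption}

\begin{remark}
For $s=1$ these are the assumptions on $\cF$ in \cite{HR22}. From now on, $C$ and $c$
denote positive constants that depend only on $m,s,L_0,L,T_0,T_1,D$, and never on $d$
or $n$. The bounds on empirical Rademacher complexities hold for every $S\in K^n$.
\end{remark}

Let $\|h\|_S:=(\frac1n\sum_i|h(X_i)|^2)^{1/2}$. We use two measures of complexity,
both nonincreasing in $\delta$.
\begin{itemize}
\item $H(\delta)$ is the logarithm of the $\delta$-covering number of $\cA^m$ in the
pseudometric $\sup_{g\in\cD}\|g\circ\ba-g\circ\ba'\|_S$. If all decoders satisfy
$|g(\bt)-g(\bt')|\le\Lambda\sum_j|t_j-t_j'|$ on $Q$, then
\begin{equation}\label{eq:H}
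 H(\delta)\le m\log\cN\big(\cA,\|\cdot\|_S,\delta/(m\Lambda)\big).
\end{equation}
Under Assumption~\ref{as:smooth}, Gr\"onwall's inequality gives
$\Lambda=L_0e^{(m-1)L\bar T}$.
\item For a linear space $V$ of real functions on $Q$, let $V^d$ be the set of maps
$Q\to\R^d$ with all coordinates in $V$. Then $\Gamma(\delta)$ is the least value of
$k+\log N$ for which there are maps $h_1,\dots,h_N:Q\to\R^d$ and spaces
$V_1,\dots,V_N$ of dimension at most $k$, such that every decoder is within uniform
distance $\delta$ of an element of $\bigcup_l(h_l+V_l^d)$.
\end{itemize}

\begin{theorem}\label{thm:general}
Under Assumption~\ref{as:range},
\begin{equation}\label{eq:new}
 \cR_n(\cG)\lesssim\inf_{0<\eta\le D}\Big\{\eta+\frac1{\sqrt n}
 \int_\eta^D\sqrt{H(\delta)+\Gamma(\delta)}\dif\delta\Big\}.
\end{equation}
\end{theorem}

This implies \eqref{eq:old}. Indeed, $H(\delta)$ is at most the first term in that
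integrand, and the choice $k=0$ shows that $\Gamma(\delta)$ is at most the sum of the
other two. The opposite choice $N=1$ removes the ambient dimension. Put
\[
 \nu:=\frac{m-1}{s},\qquad
 r_n:=\begin{cases}
 n^{-1/2},&\nu<2,\\
 \sqrt{\log(en)/n},&\nu=2,\\
 n^{-s/(m-1)},&\nu>2.
 \end{cases}
\]
In each case $\sqrt n\,r_n$ is nondecreasing in $n$.

\begin{theorem}\label{thm:rates}
Let Assumptions~\ref{as:range} and~\ref{as:smooth} hold.
\begin{enumerate}
\item[(a)] For every family $\cA$,
\[
 \cR_n(\cG)\le C\bar r_n+C\inf_{0<\eta\le D}\Big\{\eta+\frac1{\sqrt n}
 \int_\eta^D\sqrt{H(\delta)}\dif\delta\Big\},
\]
where $\bar r_n:=r_n$ if $\nu\ne2$ and $\bar r_n:=\log(en)/\sqrt n$ if $\nu=2$.
\item[(b)] If $\cN(\cA,\|\cdot\|_S,\delta)\le(1+C_\cA/\delta)^p$ for some $p\ge1$ and
all $\delta>0$, then for every $\nu$,
\[
 \cR_n(\cG)\le C\big(r_n+\sqrt{p/n}\big),
\]
where $C$ may also depend on $C_\cA$.
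\end{enumerate}
\end{theorem}

By \eqref{eq:basic}, these bounds carry over to the excess risk. We show that $r_n$
is optimal using the following \emph{reference model}, defined for every $d\ge m+1$.
The interval of times is $[-2,2]$, and $K,\tilde K$ are the centered balls of radii
$9m$ and $13m$. The family $\cF$ consists of all smooth fields that satisfy
Assumption~\ref{as:smooth} with $L_0=L=2$. The family $\cA$ consists of the $m$ maps
$x\mapsto\chi(x_j)$, $j\le m$, where $\chi:\R\to[-2,2]$ is smooth and equals the
identity on $[0,1]$. Theorem~\ref{thm:rates}(b) applies with $p=m$ and $C_\cA=4$, and
gives $\cR_n(\cG)\le Cr_n$.

\begin{theorem}\label{thm:lower}
In the reference model, for all $m,s,n\ge1$ and $d\ge m+1$,
\[
 \sup_\mu\Ex\cR_n(\cG)\ge cr_n,\qquad
 \inf_{\widehat G}\sup_\mu\big[\Ex L_\mu(\widehat G)-L_\mu^*(\cG)\big]\ge cr_n.
\]
The suprema are over laws on $K$, and the infimum is over all learning rules with
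values in $\cG$.
\end{theorem}

The encoder term can be removed as well, by encoding each point with the times of its
nearest point in $g(Q)$. The risk is then $L^\circ_\mu(g):=\Ex_\mu\dist(X,g(Q))$,
which is at most $L_\mu(g\circ\ba)$ for every encoder. The bound \eqref{eq:basic}
holds for this loss with
\[
 \cR_n^\circ(\cD):=\Ex_\eps\sup_{g\in\cD}\frac1n\sum_{i=1}^n\eps_i\dist(X_i,g(Q)).
\]

\begin{theorem}\label{thm:nearest}
Under Assumptions~\ref{as:range} and~\ref{as:smooth},
$\cR^\circ_n(\cD)\le Cr_n\log^2(en)$. In the reference model, every learning rule
$\widehat g$ with values in $\cD$ satisfies
\[
 \sup_\mu\Big[\Ex L^\circ_\mu(\widehat g)-\inf_{g\in\cD}L^\circ_\mu(g)\Big]
 \ge c\,n^{-1/\max\{2,\nu\}}.
\]
\end{theorem}

In the examples below, $R:=\max_{x\in K}|x|$, and $\cA$ is as in
Theorem~\ref{thm:rates}(b) unless stated otherwise.

\begin{example}
Let $\cF$ be as in the reference model. Its $C^0(\tilde K)$ entropy at scale $\delta$
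has order $\delta^{-d/s}$ \cite{KT59}. Thus \eqref{eq:old} is infinite for $d\ge2s$,
and truncating the integral gives only $n^{-s/d}$ for $d>2s$. The true order is $r_n$.
In particular, surfaces generated by two arbitrary bounded Lipschitz fields are learned
at the rate $n^{-1/2}$ in every ambient dimension.
\end{example}

\begin{example}
Let $f(x)=Ax+u$ with $\|A\|\le1$ and $|u|\le1$, as in \cite[Example~2]{HR22}, where
each field contributes $d^2+d$ parameters to the bound. Expand a decoder as
$g(\bt)=\sum_\alpha c_\alpha\bt^\alpha/\alpha!$, with $c_0=\xi$. Appending one flow
produces the coefficients $A^lc_\alpha+\mathbf 1_{\{\alpha=0,\,l\ge1\}}A^{l-1}u$, so
$|c_\alpha|\le R+1$ by induction. We may therefore take $D=2(R+1)e^{m\bar T}$ and
$\Lambda=D$.

Put $b_\alpha:=\bar T^{|\alpha|}/\alpha!$. Then $g=W\psi$, where $W$ has columns
$\sqrt{b_\alpha}\,c_\alpha$ and $\psi_\alpha(\bt)=\sqrt{b_\alpha}\,(\bt/\bar T)^\alpha$.
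We have $\|W\|_F\le(R+1)e^{m\bar T/2}$ and $|\psi|\le e^{m\bar T/2}$ on $Q$.
Lemma~\ref{lm:frobenius} below, applied to partial sums, bounds the complexity for one
encoder by an absolute multiple of $D/\sqrt n$. Applying \eqref{eq:union} to a
$D/\sqrt n$-net of encoders gives
\[
 \cR_n(\cG)\lesssim D\sqrt{\frac{mp\log(2+mC_\cA\sqrt n)}{n}}.
\]
The $m(d^2+d)+d$ parameters of the decoder no longer appear.
\end{example}

\begin{example}
Let $f(x)=\sigma(Ax+u)$, with $A,u$ as above, $|\sigma|\le1$, and $\sigma$ smooth and
$1$-Lipschitz, as in \cite[Example~3]{HR22}. Theorem~\ref{thm:rates} applies with
$s=L_0=L=1$. It applies equally to nets of any width and depth that obey the same two
bounds. Suppose also that the encoders are $x\mapsto\chi(\langle v,x\rangle)$ with
$|v|\le1$ and a fixed $1$-Lipschitz $\chi$. Sudakov's inequality gives
$\log\cN(\cA,\|\cdot\|_S,\delta)\lesssim R^2/\delta^2$, and part (a) yields
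\[
 \cR_n(\cG)\le C\big(\bar r_n+R\log(en)/\sqrt n\big).
\]
This bound does not involve $d$ at all.
\end{example}

\section{Proofs of the upper bounds}\label{sec:upper}

We begin with three standard facts: Dudley's entropy bound
\cite[Section~5.3]{Wai19}, concentration for convex Lipschitz functions
\cite[Theorem~6.10]{BLM13}, and the contraction principle \cite[Theorem~4.12]{LT91}.

\begin{lemma}\label{lm:standard}
Let $\Theta\subset\R^n$ lie in the centered ball of radius $\sigma$, and let
$Z_\Theta:=\sup_{\theta\in\Theta}\langle\eps,\theta\rangle$.
\begin{enumerate}
\item[(i)] $\Ex Z_\Theta\lesssim\eta\sqrt n+\int_\eta^\sigma
\sqrt{\log\cN(\Theta,|\cdot|,r)}\dif r$ for $0\le\eta\le\sigma$.
\item[(ii)] $\Pb(Z_\Theta>\Ex Z_\Theta+y)\le e^{-y^2/(8\sigma^2)}$ for $y>0$.
\item[(iii)] If the functions $\varphi_i$ are $1$-Lipschitz and vanish at $0$, then
$\Ex\sup_\Theta|\sum_i\eps_i\varphi_i(\theta_i)|^2
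\le4\,\Ex\sup_\Theta|\langle\eps,\theta\rangle|^2$.
\end{enumerate}
\end{lemma}

\noindent For $N$ such sets, (ii) and a union bound give
\begin{equation}\label{eq:union}
 \Ex\max_{l\le N}Z_{\Theta_l}-\max_{l\le N}\Ex Z_{\Theta_l}\lesssim\sigma\sqrt{\log N}.
\end{equation}

\subsection{Lemmas on the Euclidean loss}

For an $n\times d$ matrix $Y$ with rows $Y_i$, let $\Phi(Y):=\sum_i\eps_i|Y_i|$, and let
$\|Y\|_F$ be its Frobenius norm. For a subspace $U\subset\R^n$, let $U^d$ be the set of
matrices with all columns in $U$. Let $w$ be a standard Gaussian vector in $\R^d$,
independent of $\eps$. Then
\begin{equation}\label{eq:slice}
 |x|=\sqrt{\pi/2}\;\Ex_w|\langle w,x\rangle|,\qquad x\in\R^d.
\end{equation}

\begin{lemma}\label{lm:subspace}
Let $\dim U\le k$, and let $y,y'$ be fixed $n\times d$ matrices. For any nonempty set
of pairs $(Y,Y')\in(y+U^d)\times(y'+U^d)$ with $\|Y-Y'\|_F\le r$,
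\[
 \Ex\sup_{(Y,Y')}\big[\Phi(Y)-\Phi(Y')\big]\lesssim r\sqrt{k+2}.
\]
\end{lemma}

\begin{proof}
Put $\ell:=k+2$. For a subspace $E\subset\R^n$ of dimension at most $\ell$, let $M_E$
be the Lipschitz constant of $u\mapsto\sum_i\eps_i|u_i|$ on $E$. We first show that
\begin{equation}\label{eq:scalar}
 \Ex M_E^2\lesssim\ell.
\end{equation}
With $\sgn0:=1$, we have
$|u_i|-|v_i|=\int_0^1\sgn(v_i+\tau(u_i-v_i))\,(u_i-v_i)\dif\tau$. Hence
$M_E\le Z_\Theta$, where
\[
 \Theta:=\big\{(\sgn(u_i)z_i)_{i\le n}:u,z\in E,\ |z|\le1\big\}.
\]
Fix $0<\delta\le1$ and a $\delta$-net of the unit ball of $E$ with at most
$(3/\delta)^\ell$ points. For a nonzero point $z$ of the net, let $P_z$ be the
probability measure on $\{1,\dots,n\}$ with weights $z_i^2/|z|^2$. The sets
$\{i:u_i\ge0\}$, $u\in E$, form a class of VC dimension at most $\ell$. By Haussler's
theorem \cite{Hau95}, such a class has a $\delta^2$-net in $L^1(P_z)$ with at most
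$e(\ell+1)(2e/\delta^2)^\ell$ elements. If two sign patterns differ on a set of
$P_z$-measure at most $\delta^2$, their coordinatewise products with $z$ are within
distance $2\delta$. Therefore
\[
 \cN(\Theta,|\cdot|,3\delta)\le e(\ell+1)(6e/\delta^3)^\ell.
\]
Lemma~\ref{lm:standard}(i) gives $\Ex Z_\Theta\lesssim\sqrt\ell$. Since
$Z_\Theta\ge0$, part (ii) with $\sigma=1$ gives \eqref{eq:scalar}.

Now $Yw$ and $Y'w$ both lie in $E(w):=U+\operatorname{span}\{yw,y'w\}$, which does not
depend on the pair $(Y,Y')$. By \eqref{eq:slice} and the Cauchy--Schwarz inequality,
\[
 \Phi(Y)-\Phi(Y')\le\sqrt{\pi/2}\;\Ex_w\big[M_{E(w)}|(Y-Y')w|\big]
 \le\sqrt{\pi/2}\;r\,\big(\Ex_wM_{E(w)}^2\big)^{1/2}.
\]
Take the supremum, average over $\eps$, and use Jensen's inequality and
\eqref{eq:scalar}.
\end{proof}

\begin{lemma}\label{lm:frobenius}
Let $x_i\in\R^d$ and $\psi_i\in\R^k$ with $|\psi_i|\le\kappa$. Then, with $W$ ranging
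over $d\times k$ matrices,
\[
 \Ex\sup_{\|W\|_F\le r}\sum_{i=1}^n\eps_i|x_i-W\psi_i|\lesssim r\kappa\sqrt n.
\]
\end{lemma}

\begin{proof}
For $j\ge0$ define
\[
 Z_j:=\sup_{|u|\le2^jr}\Big|\sum_i\eps_i\big(
 |\langle w,x_i\rangle-\langle u,\psi_i\rangle|-|\langle w,x_i\rangle|\big)\Big|.
\]
Lemma~\ref{lm:standard}(iii) gives $\Ex_\eps Z_j^2\le4^{j+1}r^2\kappa^2n$ for every $w$.
Given $W$, let $A_j$ be the event that $j$ is the least nonnegative integer with
$|W^\top w|\le2^jr$. Since $\Ex|W^\top w|^4\le3r^4$, we have
$\Pb(A_j)\le48\cdot16^{-j}$. By \eqref{eq:slice},
\[
 \sum_i\eps_i\big(|x_i-W\psi_i|-|x_i|\big)
 \le\sqrt{\pi/2}\sum_{j\ge0}\Ex_w[\mathbf 1_{A_j}Z_j]
 \lesssim\sum_{j\ge0}4^{-j}\big(\Ex_wZ_j^2\big)^{1/2}.
\]
The right side does not depend on $W$, and its mean is at most $4r\kappa\sqrt n$. The
term $\sum_i\eps_i|x_i|$ has mean zero.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:general}}\label{ssec:chain}

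Let $\delta_j:=2^{-j}D$ and $\Psi:=H+\Gamma$. Given $\eta$, let $J\ge0$ be the least
integer with $\delta_J\le4\eta$. If $J\ge1$, then $\delta_{J+1}>\eta$. We may assume
that $\Psi(\delta_j)<\infty$ for $1\le j\le J$, since otherwise the integral is
infinite. Let $Y(G)$ be the matrix with rows $X_i-G(X_i)$, so that
$n\cR_n(\cG)=\Ex\sup_G\Phi(Y(G))$.

Fix $1\le j\le J$ and $G=g\circ\ba$. First replace $\ba$ by an element of a minimal
$\delta_j$-net from the definition of $H$. Then replace $g$ by an approximation from
the definition of $\Gamma(\delta_j)$. The resulting matrix of residuals $Y^j(G)$
satisfies
\begin{equation}\label{eq:approx}
 \|Y(G)-Y^j(G)\|_F\le2\delta_j\sqrt n.
\end{equation}
For a fixed encoder $\ba'$ and a fixed space $V_l$, the vectors
$(v(\ba'(X_i)))_{i\le n}$, $v\in V_l$, form a subspace of $\R^n$ of dimension at most
$\dim V_l$. So the matrices $Y^j(G)$ lie in $N_j$ sets of the form $y+U^d$ with
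$\dim U\le k_j$, where $k_j+\log N_j\le\Psi(\delta_j)$. For $j=0$ put $Y^0(G):=0$,
$N_0=1$, and $k_0=0$. Then \eqref{eq:approx} still holds, by
Assumption~\ref{as:range}.

We have $\|Y^j(G)-Y^{j-1}(G)\|_F\le6\delta_j\sqrt n$. The vector with entries
$|Y_i^j(G)|-|Y_i^{j-1}(G)|$ therefore also has norm at most $6\delta_j\sqrt n$. Split
$\cG$ into at most $N_jN_{j-1}$ classes according to the sets that contain $Y^j(G)$ and
$Y^{j-1}(G)$. On each class, apply Lemma~\ref{lm:subspace} to the sum of the two
subspaces. Combining the classes by \eqref{eq:union}, we get
\begin{align*}
 \Ex\sup_G\big[\Phi(Y^j(G))-\Phi(Y^{j-1}(G))\big]
 &\lesssim\delta_j\sqrt n\Big(\sqrt{k_j+k_{j-1}+2}+\sqrt{\log(N_jN_{j-1})}\Big)\\
 &\lesssim\delta_j\sqrt{n\Psi(\delta_j)}
\end{align*}
whenever $\Psi(\delta_j)>0$, because then $\Psi(\delta_j)\ge\log2$. If
$\Psi(\delta_j)=0$, neither matrix depends on $G$ and the left side is zero. Summing
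over $j$,
\begin{equation}\label{eq:chain}
 \Ex\sup_G\Phi(Y^J(G))\lesssim\sqrt n\sum_{j=1}^J\delta_j\sqrt{\Psi(\delta_j)}.
\end{equation}
By monotonicity, the sum is at most $2\int_\eta^D\sqrt{\Psi(\delta)}\dif\delta$. Finally,
\eqref{eq:approx} gives $|\Phi(Y(G))-\Phi(Y^J(G))|\le2n\delta_J\le8n\eta$. This proves
\eqref{eq:new}. \qed

\medskip
The derivation of \eqref{eq:approx} and \eqref{eq:chain} is valid for any $J$ with
$\Psi(\delta_J)<\infty$. Also, an encoder enters the proof only through the list of its
values. The proof thus applies, with $H=0$, to any single list
$\bt_1,\dots,\bt_n\in Q$.

\subsection{Lemmas on iterated flows}

\begin{lemma}\label{lm:derivatives}
Under Assumption~\ref{as:smooth}, on the cube $[-\bar T-1,\bar T+1]^m$ every decoder
satisfies
\[
 |\partial^\alpha g|\le C\quad(1\le|\alpha|\le s),\qquad
 |\partial^\alpha\partial_mg|\le C\quad(0\le|\alpha|\le s).
\]
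\end{lemma}

\begin{proof}
Let $g_0:=\xi$ and $g_j:=e^{t_jf_j}g_{j-1}$, so that $\partial_jg_j=f_j(g_j)$ and
$|\partial_jg_j|\le L_0$. For $1\le|\alpha|\le s$, the chain rule gives
\begin{equation}\label{eq:variation}
 \partial_j\partial^\alpha g_j=\nabla f_j(g_j)\,\partial^\alpha g_j+P_\alpha.
\end{equation}
Here $P_\alpha$ is a sum of at most $s^s$ terms
$\nabla^lf_j(g_j)[\partial^{\beta_1}g_j,\dots,\partial^{\beta_l}g_j]$ with
$2\le l\le|\alpha|$ and $1\le|\beta_i|<|\alpha|$. Each term has norm at most
$L\prod_i|\partial^{\beta_i}g_j|$.

We bound $\partial^\alpha g_j$ by induction on $j$ and, for fixed $j$, on $|\alpha|$. If
$\alpha_j\ge1$, then $\partial^\alpha g_j$ is a derivative of $f_j(g_j)$ of order
$|\alpha|-1$. It is bounded by the chain rule and the induction hypothesis. If
$\alpha_j=0$, then \eqref{eq:variation} is a linear ODE in $t_j$. Its coefficient has
norm at most $L$, its forcing term is bounded, and its value at $t_j=0$ is
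$\partial^\alpha g_{j-1}$. Gr\"onwall's inequality completes the induction. The second
bound then follows from \eqref{eq:variation} with $j=m$.
\end{proof}

\begin{lemma}\label{lm:width}
Let $\bar\nu:=\max\{\nu,7/4\}$. Under Assumption~\ref{as:smooth},
$\Gamma(\delta)\le C\delta^{-\bar\nu}$ for $0<\delta\le D$.
\end{lemma}

\begin{proof}
Rescale $Q$ to $[0,1]^m$ and write $\bt=(u,\tau)$ with $u\in[0,1]^{m-1}$. The number
$\tau_j:=2^{-j}\lfloor2^j\tau\rfloor$ takes $2^j+1$ values and determines $\tau_{j-1}$.
Set
\[
 \Delta_0:=g(u,\tau_0),\qquad
 \Delta_j:=g(u,\tau_j)-g(u,\tau_{j-1})
 =\int_{\tau_{j-1}}^{\tau_j}\partial_mg(u,v)\dif v\quad(j\ge1).
\]
By Lemma~\ref{lm:derivatives}, the derivatives of $\Delta_j$ of order $s$ in $u$ are
bounded by $C2^{-j}$. Moreover, $|g-\sum_{j=0}^J\Delta_j|\le C2^{-J}$ for each $J\ge0$.

For $0\le j\le J$, let $h_j:=2^{(2j/3-J)/s}\le1$, and divide $[0,1]^{m-1}$ into
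$\lceil1/h_j\rceil^{m-1}$ equal cubes. For each cube and each value of $\tau_j$, replace
$\Delta_j$ by its Taylor polynomial in $u$ of degree $s-1$ at the center of the cube.
(For $m=1$ nothing needs to be replaced.) The error is at most
$C2^{-j}h_j^s=C2^{-J-j/3}$. The sum of these piecewise polynomials is thus within
$C2^{-J}$ of $g$. Its coordinates lie in a space $V$ that does not depend on $g$, and
\[
 \dim V\le C\sum_{j=0}^J2^jh_j^{-s\bar\nu}
 =C2^{\bar\nu J}\sum_{j=0}^J2^{j(1-2\bar\nu/3)}\le C2^{\bar\nu J},
\]
since $1-2\bar\nu/3\le-1/6$. Take the least $J$ for which the error bound is at most
$\delta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rates}}

If $r_n\ge D$, both claims follow from $\cR_n(\cG)\le D$. Otherwise,
Lemma~\ref{lm:width} gives
\[
 \frac1{\sqrt n}\int_{r_n}^D\sqrt{\Gamma(\delta)}\dif\delta\le C\bar r_n.
\]
Part (a) follows from Theorem~\ref{thm:general} with $\max\{\eta,r_n\}$ in place of
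$\eta$. Under the hypothesis of (b), \eqref{eq:H} gives
\begin{equation}\label{eq:Hparam}
 H(\delta)\le mp\log(1+m\Lambda C_\cA/\delta),\qquad
 \int_0^D\sqrt{H(\delta)}\dif\delta\le C\sqrt p.
\end{equation}
This proves (b) for $\nu\ne2$. For $\nu=2$ we first treat fixed times.

\begin{proposition}\label{prop:fixed}
Under Assumptions~\ref{as:range} and~\ref{as:smooth}, for every $\nu$ and all pairs
$(x_i,\bt_i)\in K\times Q$,
\[
 \Ex\sup_{g\in\cD}\sum_{i=1}^n\eps_i|x_i-g(\bt_i)|\le Cnr_n.
\]
\end{proposition}

\begin{proof}
For $\nu\ne2$, use the argument for (a) with $H=0$. Now let $m-1=2s$. Fix $z\in K$ and a
smooth cutoff $\zeta$ that equals $1$ on $Q$ and is supported in
$[-\bar T-1,\bar T+1]^m$. Extend $\tilde g:=\zeta\cdot(g-z)$ periodically, with period
$2T$ in each variable, where $T:=\bar T+2$. Let $c_\omega\in\mathbb C^d$ be its Fourier
coefficients, indexed by $\omega=(\omega',\omega_m)\in\mathbb Z^{m-1}\times\mathbb Z$.
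By Lemma~\ref{lm:derivatives} and Parseval's identity,
\[
 \sum_\omega b_\omega|c_\omega|^2\le C,\qquad
 b_\omega:=(1+|\omega'|^2)^s(1+\omega_m^2).
\]
Convolve $\tilde g$ with the Fej\'er kernel of order $n$ in each variable. This kernel
is a probability density with first absolute moment at most $C\log(en)/n$, and
$\tilde g$ is $C$-Lipschitz. So the result is uniformly within $C\log(en)/n$ of
$\tilde g$.

The convolution multiplies $c_\omega$ by a number in $[0,1]$ that vanishes for
$|\omega|_\infty>n$. It therefore equals $W\psi(\bt)$ with $\|W\|_F\le C$, where
$\psi(\bt)$ lists the numbers $b_\omega^{-1/2}\cos(\pi\langle\omega,\bt\rangle/T)$ and
$b_\omega^{-1/2}\sin(\pi\langle\omega,\bt\rangle/T)$ for $|\omega|_\infty\le n$. Since
$\omega'$ ranges over a lattice of dimension $2s$,
\[
 |\psi(\bt)|^2=\sum_{|\omega|_\infty\le n}b_\omega^{-1}\le C\log(en).
\]
Lemma~\ref{lm:frobenius}, applied to the points $x_i-z$, gives the bound
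$C\sqrt{n\log(en)}+C\log(en)$.
\end{proof}

To finish the proof of (b) for $\nu=2$, use the matrices $Y^J(G)$ of
Section~\ref{ssec:chain} with $J:=\lceil\log_2\log(en)\rceil$. By \eqref{eq:chain},
Lemma~\ref{lm:width}, and \eqref{eq:Hparam},
\[
 Z:=\Ex\sup_G\Phi(Y^J(G))\le C\sqrt n\,(J+\sqrt p).
\]
The signs are symmetric, so also $Z=\Ex\sup_G[-\Phi(Y^J(G))]$. For each fixed $\ba$,
Proposition~\ref{prop:fixed} then gives
\[
 \Ex\sup_g\big[\Phi(Y(g\circ\ba))-\Phi(Y^J(g\circ\ba))\big]\le Cnr_n+Z.
\]
By \eqref{eq:approx}, this Rademacher process is indexed by vectors of norm at most
$2\delta_J\sqrt n$. Restricting $\ba$ to a minimal $n^{-1/2}$-net changes $n\cR_n(\cG)$
by at most $\sqrt n$. Applying \eqref{eq:union} over this net, we obtain
\[
 n\cR_n(\cG)\le\sqrt n+2Z+Cnr_n+C\delta_J\sqrt{nH(n^{-1/2})}.
\]
We have $J\le C\sqrt{\log(en)}$, $\delta_J\le D/\log(en)$, and
$H(n^{-1/2})\le Cp\log(en)$. So the right side is at most $C(nr_n+\sqrt{np})$. \qed

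\subsection{Proof of the upper bound in Theorem~\ref{thm:nearest}}

Consider the class of functions $(x,\bt)\mapsto|x-g(\bt)|$ from $K\times Q$ to $[0,D]$.
Let $\fat(\gamma)$ be its fat-shattering dimension. This is the largest number of points
on which all sign patterns can be realized with margin $\gamma$ around fixed thresholds.
On $N$ such points the normalized Rademacher average is at least $\gamma$. Hence
$\gamma\le C_0r_N$, where $C_0\ge1$ is the constant in Proposition~\ref{prop:fixed}. If
$\gamma>C_0r_n$, then no $n$ points are shattered. So $N<n$ and
$r_N\le r_n\sqrt{n/N}$, which gives
\[
 \fat(\gamma)\le C_0^2\,nr_n^2/\gamma^2\qquad(\gamma>C_0r_n).
\]
By \cite[Lemma~3.5]{ABCH97}, a $[0,D]$-valued class restricted to $N$ points has, for
$\delta<D$, a $\delta$-net in the maximum norm whose log-cardinality is
$\lesssim(1+\fat(\delta/4))\log^2(eND/\delta)$.

We may assume that $5C_0r_n<D$. Apply the last bound on $S\times Q_n$, where $Q_n$ is
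the regular grid of $(n+1)^m$ points in $Q$. For $5C_0r_n\le\delta<D$, the
log-cardinality is at most $Cnr_n^2\log^2(en)/\delta^2$. Taking minima over $Q_n$ does
not increase distances in the maximum norm. So the same entropy bound holds for the
functions $x\mapsto\dist(x,g(Q_n))$ on $S$. These differ from $\dist(x,g(Q))$ by at most
$C/n$. By Lemma~\ref{lm:standard}(i),
\[
 \cR^\circ_n(\cD)\le Cr_n+Cr_n\log(en)\int_{5C_0r_n}^D\frac{\dif\delta}{\delta}
 \le Cr_n\log^2(en).
\]
This is the claimed bound. \qed

\section{Proofs of the lower bounds}\label{sec:lower}

We work in the reference model, so constants depend only on $m$ and $s$. Put $q:=m-1$.
Let $\cB$ be the set of smooth $\phi:\R^q\to\R$ with $|\partial^\alpha\phi|\le1$ for all
$|\alpha|\le s$. For $q=0$, let $\cB:=[-1,1]$. Let $\theta:=m^{-s/2}$. For $\phi\in\cB$,
the vector fields
\[
 f_j:=e_j\quad(j<m),\qquad f_m(x):=e_m+\theta\,\phi(x_1,\dots,x_q)\,e_{m+1}
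\]
belong to $\cF$. With $\xi=0$, they generate the decoder
\begin{equation}\label{eq:gphi}
 g_\phi(u,\tau)=(u,\ \tau,\ \theta\tau\phi(u),\ 0,\dots,0).
\end{equation}

For $q\ge1$ we also use bump functions. Divide $[0,1]^q$ into $l^q$ equal cubes. The
\emph{core} of a cube $B$ is the concentric cube of half the side. Rescaling one fixed
smooth function gives functions $b_B$, supported in the interior of $B$ and equal to $1$
on its core, such that
\begin{equation}\label{eq:bumps}
 \phi_y:=c_0l^{-s}\sum_By_Bb_B\in\cB\qquad\text{whenever all }|y_B|\le1.
\end{equation}
Here $c_0>0$ depends only on $m$ and $s$.

\subsection{A scalar lower bound}

The next lemma is classical for $\nu\ne2$. For $s=1$ and $q=2$, it is a form of the
lower bound in \cite{AKT84}. We prove it in all cases.

\begin{lemma}\label{lm:scalarlower}
Let $u_1,\dots,u_N$ be i.i.d.\ uniform on $[0,1]^q$, independent of $\eps$, and let
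$Z:=\sup_{\phi\in\cB}\sum_{i=1}^N\eps_i\phi(u_i)$. Then $\Ex Z\ge cNr_N$.
\end{lemma}

\begin{proof}
For $\nu<2$, the constants $\phi=\pm1$ give $\Ex Z\ge\Ex|\sum_i\eps_i|\ge c\sqrt N$.

For $\nu>2$, take $l:=\lceil N^{1/q}\rceil$ in \eqref{eq:bumps}. Then $Z$ is at least
$c_0l^{-s}$ times the number of points that lie in a core and are alone in their cube.
This number has mean $N2^{-q}(1-l^{-q})^{N-1}\ge N2^{-q}/e$, so
$\Ex Z\ge cN^{1-s/q}$.

Now let $q=2s$ and $h:=N^{-1/q}$. Let $p_h$ be the centered Gaussian density on $\R^q$
with covariance $h^2I$, and define
\[
 \kappa:=\partial_1^s(1-\Delta)^{-s}p_h,\qquad
 F:=\sum_{i=1}^N\eps_i\kappa(\cdot-u_i).
\]
The Fourier transform of $\kappa$ is
$(\mathrm i\omega_1)^s(1+|\omega|^2)^{-s}e^{-h^2|\omega|^2/2}$. Integrating in polar
coordinates gives
\[
 \|\kappa\|_2^2\ge c\int_1^{e/h}\frac{\dif r}{r}\ge c\log(eN),\qquad
 \|\kappa\|_\infty\le Ch^{-s}=C\sqrt N.
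\]
Put $v^2:=\Ex\|F\|_2^2=N\|\kappa\|_2^2$. The function $x\mapsto\Ex\kappa(x-u_1)^2$ is
bounded by $\|\kappa\|_2^2$ and has integral $\|\kappa\|_2^2$. Expanding the fourth
moment, we find
\begin{equation}\label{eq:fourth}
 \Ex\|F\|_4^4\le N\|\kappa\|_\infty^2\|\kappa\|_2^2+3N^2\|\kappa\|_2^4\le C_1v^4.
\end{equation}

Fix a realization of the points and signs. By the Hahn--Banach and Riesz representation
theorems, there are signed measures $\lambda_\alpha$, $|\alpha|\le s$, whose total
variations sum to at most $Z$, such that
\[
 \sum_i\eps_i\phi(u_i)=\sum_\alpha\int\partial^\alpha\phi\dif\lambda_\alpha,
 \qquad\phi\in C_c^\infty(\R^q).
\]
Consequently $F=\sum_\alpha T_\alpha(p_h*\lambda_\alpha)$, where $T_\alpha$ is the
Fourier multiplier with symbol
$(-\mathrm i\omega)^\alpha(\mathrm i\omega_1)^s(1+|\omega|^2)^{-s}$. For every $j\ge0$,
the derivatives of order $j$ of this symbol are $O((1+|\omega|)^{-j})$. By the
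Mikhlin--H\"ormander theorem \cite[Theorem~6.2.7]{Gra14}, $T_\alpha$ is of weak type
$(1,1)$. Hence the set $\{|F|>y\}$ has Lebesgue measure at most $CZ/y$ for all $y>0$.
For any $b>0$, it follows that
\[
 \|F\|_2^2\le\int_0^b2y\,\frac{CZ}{y}\dif y+b^{-2}\|F\|_4^4.
\]
Take $b:=\sqrt{2C_1}\,v$ and use \eqref{eq:fourth}. In expectation this reads
$v^2\le Cv\,\Ex Z+v^2/2$. Thus $\Ex Z\ge cv\ge c\sqrt{N\log(eN)}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

With $u_i$ as in Lemma~\ref{lm:scalarlower}, let
$x_i^\pm:=(u_i,1,\pm1,0,\dots,0)\in K$ and $\ell_i^\pm(G):=|x_i^\pm-G(x_i^\pm)|$. Let
$G_\phi$ be the composition of \eqref{eq:gphi} with the encoder
$(\chi(x_1),\dots,\chi(x_m))$. Then
\begin{equation}\label{eq:linear}
 \ell_i^\pm(G_\phi)=1\mp\theta\phi(u_i).
\end{equation}
Taking $\mu$ to be the law of $x_1^-$, we obtain the first claim from
Lemma~\ref{lm:scalarlower}.

For the second claim we use the classical device of leaving most labels unobserved. Let
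$N=\lambda n$, with a positive integer $\lambda$ to be chosen. Draw $u_1,\dots,u_N$ and
$\eps_1,\dots,\eps_N$, and let $\mu$ put mass $1/N$ on each $x_i^{\eps_i}$. All
expectations below include this random choice. By \eqref{eq:linear} and
Lemma~\ref{lm:scalarlower},
\[
 \Ex L^*_\mu(\cG)\le1-c_2r_N.
\]
The encoders ignore coordinate $m+1$, so $G(x_i^+)=G(x_i^-)$ for all $G\in\cG$. The
triangle inequality gives $\ell_i^++\ell_i^-\ge2$, and therefore
\[
 L_\mu(G)\ge1+\frac1{2N}\sum_{i=1}^N\eps_i\big(\ell_i^+(G)-\ell_i^-(G)\big).
\]
Generate the sample by drawing $n$ uniform indices, and let $O$ be the set of indices
drawn. Condition on the $u_i$ and on these indices. A sign $\eps_i$ with $i\notin O$ is
then independent of $\widehat G$, so its term has mean zero at $G=\widehat G$. For the
terms with $i\in O$, apply Theorem~\ref{thm:rates}(b) to the lists $(x_i^+)_{i\in O}$
and $(x_i^-)_{i\in O}$. Since $|O|r_{|O|}\le nr_n$, this gives
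\[
 \Ex L_\mu(\widehat G)\ge1-C_2nr_n/N=1-C_2r_n/\lambda.
\]
Finally, $r_N\ge r_n/\sqrt\lambda$. Choose $\lambda:=\lceil(2C_2/c_2)^2\rceil$. The
excess risk, averaged over $\mu$, is then at least $C_2r_n/\lambda$. \qed

\subsection{Proof of the lower bound in Theorem~\ref{thm:nearest}}

We first prove the bound $cn^{-s/q}$ for $q\ge1$. Take
$l:=\lceil(2n)^{1/q}\rceil$ in \eqref{eq:bumps}, with heights $y_B$ that are i.i.d.\
uniform on $[-1,1]$. Let $\mu$ be the law of $g_{\phi_y}(u,\tau)$, where $u$ is uniform
on the union of the cores and $\tau$ is independent and uniform on $[1/2,1]$. The
minimum risk is zero.

Condition on the sample. The heights of the unvisited cubes are still uniform, and a
fresh point lies over such a cube with probability at least $1/2$. On this event, its
first $m+1$ coordinates have a density bounded by $Cl^s$. Every decoder is
$C$-Lipschitz. So for $\rho\le1$, the projection of $\widehat g(Q)$ to $\R^{m+1}$ is
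covered by $C\rho^{-m}$ balls of radius $\rho$, and its $\rho$-neighborhood has volume
at most $C\rho$. For $\rho=cl^{-s}$ with $c$ small, the fresh point is thus at distance
at least $\rho$ from $\widehat g(Q)$ with probability at least $1/4$. This gives the
bound $cn^{-s/q}$.

It remains to prove the bound $cn^{-1/2}$ for all $m$. Let $x^\pm:=\pm5m\,e_1$. Each
image $g(Q)$ lies within distance $4m$ of its initial point, so
\[
 b:=10m-\sup_{g\in\cD}\operatorname{diam}g(Q)\ge2m,\qquad
 \dist(x^+,g(Q))+\dist(x^-,g(Q))\ge b\quad(g\in\cD).
\]
The family $\cF$ is invariant under rigid motions. We can therefore move an image of
nearly maximal diameter so that it contains either prescribed point $x^\pm$, and so that
its distance from the other is arbitrarily close to $b$. Its initial point then has norm
at most $9m$ and lies in $K$.

Let $\mu_\pm$ be the law on $\{x^+,x^-\}$ that gives mass $(1+\beta)/2$ to $x^\pm$, where
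$\beta:=1/(4\sqrt n)$. Both minimum risks are at most $b(1-\beta)/2$. So the two excess
risks of any decoder sum to at least $b\beta$. The relative entropy between the two
sample laws is $n\beta\log\frac{1+\beta}{1-\beta}\le3/16$. By Pinsker's inequality, their
total variation distance is at most $1/2$. Integrating against the minimum of the two
laws shows that one of the expected excess risks is at least $b\beta/4$. \qed

\section{Conclusions}\label{sec:conclusions}

We have shown that the statistical cost of learning a composition of $m$ flows can be
bounded in terms of $m$, the regularity of the vector fields, the time horizon, and the
diameter of the data. The ambient dimension and the number of parameters of the fields
need not enter. For finitely parametrized encoders, empirical risk minimization attains
the rate $r_n$, and no learning rule improves on it in the reference model.

Some questions remain. Our results are sharp in $n$ and uniform in $d$, but we have not
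optimized the constants in $m$ and $L\bar T$, which include Gr\"onwall factors. For
encoder families of arbitrary entropy, the decoder term in Theorem~\ref{thm:rates}(a)
exceeds $r_n$ by $\sqrt{\log(en)}$ when $m-1=2s$. There is also a logarithmic gap in
Theorem~\ref{thm:nearest}. We do not know whether these factors are needed.

\end{document}
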